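# The Cost of Certifying Model-Driven Lossless Compression Against Rare Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mismatch-resistant compressors guarantee correct decoding when the encoder's and decoder's predictions are close at every token. We study what it costs to keep this zero-error guarantee when up to $k$ predictions along any text may be arbitrarily wrong. Suppose that the model is a black box whose predictions are independent across contexts, and that the encoder makes $t$ extra model calls per token on average. We prove that the model then saves at most
$$\frac{(1+t)\log(1+t)-t\log t}{2k}$$
bits per token over the model-free entropy of the text. In particular, one outlier makes the model useless to an encoder that evaluates it only on its input. For fixed $k$ and $t$, the bound is attained as the vocabulary size $N$ grows, when the predictions are random permutations of a distribution of entropy $o(\log N)$. For permuted power laws with exponent above one, we determine the optimal rate within an additive constant for every call budget and every outlier size. The bounds on encoder calls are specific to zero-error guarantees.

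## I. Introduction

This paper asks whether the correctness guarantee of a mismatch-resistant compressor can be extended to hardware that occasionally violates the assumed mismatch bound. We give lower bounds on the cost of such an extension, and codes that meet them.

### A. Model-Driven Compression

A predictive model combined with an entropy coder can compress text very well [10], provided both machines compute identical predictions. Neural inference often fails this requirement. Hu and Tang [1] give a code that is always correct if the two machines' probabilities agree within a factor $c$ at every token.

### B. Outliers in Prediction Mismatch

Hu and Tang note that real hardware need not respect their assumption, and some of their test files fail to decode. It is natural to weaken the assumption by allowing a few *outliers*, meaning contexts at which the factor $c$ is exceeded.

One might expect a few parity checks to repair one outlier. However, a wrongly decoded token sends the decoder into contexts that the encoder never evaluated. The predictions there may support a wrong text that passes every check. To exclude this, the encoder must either send more bits or run the model on texts it was not given. We determine the tradeoff between the two.

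### C. Previous Work

The code of [1] and both versions of PMATIC [2], [3] require a mismatch bound at every token. Their encoders evaluate the model only on the input text.

For a single message, Juba, Kalai, Khanna and Sudan [4] tolerate a factor $c$ with overhead $2\log c+O(1)$. Braverman and Juba [5] prove this optimal up to $O(\log\log c)$. They also observe that the error-free encoder of [4] inspects many rival messages, while their positive-error encoder does not. Their lower bounds concern length alone. I know of no earlier lower bound on encoder calls for tolerating outliers.

Our proofs borrow confusability from zero-error source coding [6], the set-pair inequality of Tuza [7], and random tree codes and list arguments from sequential decoding [8], [9]. Identifying an item by a prefix of a random string comes from [4] and [1].

### D. Main Contributions

Let $t$ be the number of extra encoder calls per token, and let
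$$g(t)=(1+t)\log(1+t)-t\log t,\qquad g(0)=0 .$$
For zero-error codes that tolerate $k$ outliers along each text, we prove the following.

- **A lower bound (Theorem 1).** If predictions are independent across contexts and outliers are unbounded, the model saves at most $g(t)/(2k)$ bits per token. This holds for every text length, even with an unlimited decoder.
- **Its exact tightness (Theorem 2).** The bound is attained in the large-vocabulary limit, for fixed $k,t$ and randomly permuted predictions of entropy $o(\log N)$.
- **The full tradeoff for power laws (Theorem 3).** For randomly permuted power laws with exponent $\alpha>1$, the shape proposed in [1], we find the optimal rate within an additive constant. The constant does not depend on $N$, $k$, $t$ or the outlier size. Without extra calls, one outlier of a given size costs as much, within this constant, as mismatch of that size at every token.

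Section II gives the setting. Sections III and IV present and analyze two codes. Section V proves the lower bounds and the three theorems. Section VI gives a numerical comparison and treats codes that may err.

### E. Notation

Logarithms are base 2, and $H$ denotes entropy. The vocabulary $\mathcal X$ has $N\ge2$ tokens. A *text* is a string in $\mathcal X^n$, and a *context* is a string of length less than $n$. We write $x_1^i=x_1\dots x_i$.

The quantity $g(t)$ is the entropy of the geometric distribution on $\{0,1,\dots\}$ with mean $t$. It satisfies
$$g(t)=\inf_{0<\gamma<1}\Big(\log\frac1{1-\gamma}+t\log\frac1\gamma\Big)\le\log(1+t)+\log e. \tag{1}$$

## II. Problem Setting and Mismatch Assumptions

A *prediction* is a distribution on $\mathcal X$ with positive entries. For two predictions, put
$$\rho(p,q)=\max_y\max\{p(y)/q(y),\,q(y)/p(y)\}.$$
A *model* $P$ assigns a prediction $P(u)=P(\cdot\mid u)$ to every context $u$.

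**Mismatch.** Fix a real $c>1$, an outlier size $C\in[c,\infty]$, and an integer $k\ge1$. A context $u$ is an *outlier* for models $P,Q$ if $\rho(P(u),Q(u))\ge c$. The models are *close* if

1. $\rho(P(u),Q(u))<C$ at every context, and
2. every text has at most $k$ outliers among its prefixes.

The case $C=c$ is the assumption of [1].

**Codes.** The encoder and decoder share a random seed. The encoder receives a text $x$, queries $P$ adaptively, and outputs a message $Y$. For each seed, the messages form a prefix-free set. The decoder receives $Y$ and all of $Q$.

A code is *certified* if, outside one null set of seeds, it recovers every text for every close pair $P,Q$. Encoder queries at prefixes of $x$ are free, and all other encoder queries are *extra calls*. A code has *budget* $t$ if it makes at most $tn$ extra calls in expectation over the source and the seed. We place no other limit on computation.

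**Sources.** In an *independent source*, the predictions $P(u)$ are independent random variables with finitely many values, and the text $X$ is then sampled from $P$. The code knows the law of the source but not its realization. Thus $H(X)$ is, within one bit, the cost of compressing without the model.

In a *shape source*, each $P(u)$ is an independent uniformly random permutation of a fixed prediction $f_1\ge\dots\ge f_N$, whose entropy we denote by $H_f$. Here $X$ is uniform, so $H(X)=n\log N$. The *power-law source* has $f_j\propto j^{-\alpha}$ with $\alpha>1$. It satisfies $f_j\le j^{-\alpha}$ and $H_f=O_\alpha(1)$.

For a shape source, the optimal rate is
$$R(t)=\limsup_{n\to\infty}\ \inf\ \frac{\mathbb E|Y|}{n},$$
where the infimum is over certified codes with budget $t$.

## III. Algorithms

The *voting code* is designed for small budgets. It sends almost the whole text, leaving the decoder a short list of candidates once every $2k$ tokens. The *search code* is designed for large budgets. It sends a hash of each token, then finds and excludes every rival text that some close model could support.

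### A. The Voting Code

Fix a list size $J\le N$, and put $s=2k$, $m=\lfloor n/s\rfloor$ and $\theta=N^{-1/2}$. Split the first $ms$ positions into $m$ blocks of length $s$. The first position of a block is its *head*. Let
$$\mathcal J=\Big\{j\in\{0,\dots,J-1\}^m:\ \sum_b j_b\le tm\Big\}.$$
The seed contains an independent uniform bijection $\pi_u:\mathcal X\to\mathbb Z_N$ for each context $u$. We call $\pi_u(y)$ the *label* of $y$ at $u$. The seed also contains an infinite list of independent uniform *shifts* in $\mathbb Z_N^m$.

*1) Encoder.* Let $z_i$ be the label of $x_i$ at $x_1^{i-1}$. The encoder sends all labels at non-head positions. It then sends the index of the first shift $\xi$ for which the vector of head labels equals $\xi+j$ with $j\in\mathcal J$.

Consider a block $b<m$ with head $a$. For $0\le v<J$, *candidate* $v$ is the extension of $x_1^{a-1}$ by $s$ tokens with successive labels
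$$\xi_b+v,\ z_{a+1},\dots,z_{a+s-1}.$$
Candidate $j_b$ is the true one. Under a given model, a candidate has $2k+1$ *scores*:

- the conditional probabilities of its $s$ new tokens;
- the largest conditional probability of a following token with label in $\xi_{b+1}+\{0,\dots,J-1\}$.

The block is *good* if, under $P$, all scores of candidate $j_b$ are at least $\theta$ and all scores of candidates $v<j_b$ are at most $\theta/c^2$. Every other block, including block $m$, is *bad*. The encoder sends the set of bad blocks, and $j_b$ for each of them.

*2) Decoder and correctness proof.* The decoder processes the blocks in order. In a bad block it knows all labels, and the same holds after the last block. In a good block it chooses the first candidate with at least $k+1$ scores above $\theta/c$ under $Q$.

The scores of one candidate are read at $2k+1$ prefixes of a single text, so at most $k$ are read at outliers. Each remaining score changes by a factor less than $c$. Hence the true candidate has at least $k+1$ scores above $\theta/c$, and each earlier candidate has at most $k$. By induction over blocks, the code is certified, even for $C=\infty$.

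### B. The Search Code

Fix $\alpha>1$ and an integer $\beta\ge0$. The seed assigns independent uniform infinite bit strings $h(u,y)$ to all context–token pairs, and $h^*(y)$ to all texts $y$.

*1) Encoder.* For each position $i$, let
$$e_i=\Big\lceil\log\frac1{P(x_i\mid x_1^{i-1})}\Big\rceil,\qquad \theta_i=2^{-e_i},\qquad \ell_i=\beta+3+\Big\lceil\frac{e_i+2\log c}{\alpha}\Big\rceil .$$
The encoder sends $e_i$ in unary, followed by the first $\ell_i$ bits of $h(x_1^{i-1},x_i)$. A string $y$ is *consistent* if $h(y_1^{i-1},y_i)$ begins with these bits for every $i\le|y|$.

Give position $i$ of a string $y$ the least weight $w\in\{0,1,2\}$ such that
$$P(y_i\mid y_1^{i-1})>\frac{\theta_i}{c^{2-w}C^{w}}, \tag{2}$$
and weight $\infty$ if there is none. Here $\infty^0=1$. A string *survives* if it is consistent and its weights sum to at most $2k$. Prefixes of survivors survive, and $x$ survives with weight zero.

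By querying every surviving context, the encoder finds the set $\Lambda$ of surviving texts. It then sends a *tag*: the shortest prefix of $h^*(x)$ shared by no other member of $\Lambda$, preceded by its length in unary.

*2) Decoder and correctness proof.* Call position $i$ of $y$ *weak* if $Q(y_i\mid y_1^{i-1})\le\theta_i/c$. The decoder lists the consistent texts that have at most $k$ weak positions and satisfy $Q(y_i\mid y_1^{i-1})>\theta_i/C$ for all $i$. It outputs the listed text that matches the tag.

The true text is listed, because its weak positions can occur only at outliers and its probabilities change by a factor less than $C$. For any listed $y$, inequality (2) holds with
$$w=\mathbf 1[\text{position }i\text{ is weak}]+\mathbf 1[y_1^{i-1}\text{ is an outlier}].$$
These values sum to at most $2k$, so $y\in\Lambda$. The tag therefore selects $x$, and the code is certified.

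## IV. Performance Analysis

The bounds in this section hold for each fixed model whose predictions have the given shape.

**Proposition 1.** *Fix $c,k,t$. For any sequence of shapes with $N\to\infty$ and $H_f=o(\log N)$,*
$$R(t)\le\log N-\frac{g(t)}{2k}+o(1).$$

*Proof.* Use the voting code with $J$ fixed. Scoring a false candidate takes $s$ extra calls, so there are at most $s\sum_bj_b\le tn$ in total.

We first bound the probability that a block $b<m$ is bad. By Markov's inequality, a true token has probability below $\theta$ with probability at most $2H_f/\log N$. Next, condition on the text, its labels and the shifts. Given its context, each token examined for a false candidate is uniform on $N-1$ tokens at that block's head, and on $N$ tokens elsewhere. At most $c^2\sqrt N$ tokens have probability above $\theta/c^2$, and at most $J(s+J)$ tokens are examined. So the block is bad with probability at most
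$$\eta=\frac{2(s+1)H_f}{\log N}+\frac{J(s+J)c^2\sqrt N}{N-1}=o(1).$$

Now fix a large $N$ and let $n\to\infty$. The message has three parts.

- The non-head labels take $\lceil(n-m)\log N\rceil$ bits.
- The shift index is geometric with mean $N^m/|\mathcal J|$. An Elias delta code sends it in at most $m\log N-\log|\mathcal J|+o(n)$ expected bits.
- Enumerative coding of the bad blocks and their values takes at most $m\big(h_2(\eta)+\eta\lceil\log J\rceil\big)+o(n)$ expected bits, where $h_2$ is binary entropy.

Let $g_J(t)$ be the largest entropy of a distribution on $\{0,\dots,J-1\}$ with mean at most $t$. Counting a type class gives $\log|\mathcal J|\ge m\,g_J(t)-o(n)$. Hence
$$R(t)\le\log N-\frac{g_J(t)-h_2(\eta)-\eta\lceil\log J\rceil}{2k}.$$
Let $N\to\infty$, and then $J\to\infty$. Truncating the geometric distribution shows that $g_J(t)\to g(t)$. ∎

For the search code, define
$$N_1=\min(N,C^{1/\alpha}),\qquad N_2=\min(N,C^{2/\alpha}),\qquad M=\max\big\{1,\ 2^{-\beta}N_1,\ (2^{-\beta}N_2)^{1/2}\big\}.$$

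**Proposition 2.** *On the power-law source, the expected number of survivors that are not prefixes of $x$ is at most $nM^{2k}$. Thus the search code has budget $M^{2k}$. Its length satisfies*
$$\mathbb E|Y|\le n\big(\beta+O_{\alpha,c}(1)\big)+2\log(1+nM^{2k}).$$

*Proof.* Fix $P$ and $x$. At any context, at most $\min\{N,(A/\theta_i)^{1/\alpha}\}$ tokens have probability above $\theta_i/A$. Each context–token pair at position $i$ that is off the true text passes its hash check independently, with probability
$$2^{-\ell_i}\le \tfrac18\,2^{-\beta}(\theta_i/c^2)^{1/\alpha}.$$
Take $A=c^{2-w}C^w$. At any context, the expected number of such pairs of weight $w\in\{0,1,2\}$ that pass is then at most $M^w/8$.

Consider the strings that leave $x$ at a given position and then have weights $w_1,\dots,w_d$, with sum at most $2k$. The expected number of them that survive is at most $M^{2k}8^{-d}$. Summing over positions and weight sequences gives at most
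$$nM^{2k}\sum_{d\ge1}(3/8)^d\le nM^{2k}.$$

Since $\mathbb E e_i\le H_f+1$, the first part of the message costs $\beta+O_{\alpha,c}(1)$ bits per token. Given $\Lambda$, the distinguishing prefix is longer than $j$ with probability at most $|\Lambda|2^{-j}$. Its mean length is therefore at most $\log|\Lambda|+3$. Jensen's inequality and $\mathbb E|\Lambda|\le1+nM^{2k}$ finish the proof. ∎

## V. Lower Bound Analysis

We first regenerate the source so that the models attached to two different texts differ only along those texts. We then show that two such texts can share a message only if the encoder, on one of them, has looked far enough along the other.

### A. A General Bound

Fix an independent source. A *dictionary* at $u$ is a random triple $\Theta_u=(B_u,(P_{u,y})_{y\in\mathcal X},r_u)$ with finitely many values. Its *entries* $B_u$ and $P_{u,y}$ are predictions, and $r_u$ is a distribution on tokens. We require two properties.

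- $B_u$ has the law of $P(u)$.
- If $y$ is drawn from $r_u$ given $\Theta_u$, then $(P_{u,y},y)$ has the joint law of $P(u)$ and a token drawn from $P(u)$.

Let $\Theta$ consist of independent dictionaries at all contexts. For a text $x$, define the model
$$P^x(u)=\begin{cases}P_{u,x_i}&\text{if }u=x_1^{i-1},\\ B_u&\text{if }u\text{ is not a prefix of }x.\end{cases}$$
Draw $X$ one token at a time from the distributions $r_u$. Then $(P^X,X)$ has the law of the source. Indeed, the probability of any given model and text factors over contexts, and the two properties make the factors agree with those of the source.

**Proposition 3.** *Suppose one of the following holds.*

*(a) Any two entries $p,p'$ of the same dictionary satisfy $\rho(p,p')<C$. In this case put $s=2k$.*

*(b) For any two entries $p,p'$ of the same dictionary, some prediction $q$ has $\rho(p,q)<C$ and $\rho(p',q)<C$. In this case put $s=k$.*

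*Then every certified code with budget $t$ satisfies*
$$\mathbb E|Y|\ge H(X\mid\Theta)-\frac{n\,g(t)}{s}.$$

The proof uses two lemmas. Fix $\Theta$ and the seed, and let $S_x$ be the set of extra calls made on input $(P^x,x)$.

**Lemma 1.** *If $x\ne x'$ and the inputs $(P^x,x)$ and $(P^{x'},x')$ produce the same message, then $S_x$ contains at least $s$ prefixes of $x'$, or $S_{x'}$ contains at least $s$ prefixes of $x$.*

*Proof.* Suppose not. Let $Z$ consist of $S_x$ and the contexts along $x$, and define $Z'$ likewise for $x'$. Define two models:

- $F$ equals $P^x$ on $Z$, and $P^{x'}$ elsewhere.
- $F'$ equals $P^{x'}$ on $Z'$, and $F$ elsewhere.

The encoder sees the same answers as before, so $(F,x)$ and $(F',x')$ produce the same message.

Let $D$ be the set of contexts where $F$ and $F'$ differ. Then $D\subseteq Z\cap Z'$, and $P^x,P^{x'}$ differ on $D$. Hence $D$ contains only

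- the longest common prefix of $x$ and $x'$,
- prefixes of $x'$ that lie in $S_x$, and
- prefixes of $x$ that lie in $S_{x'}$.

No text has prefixes of both of the last two kinds. Every text therefore has at most $1+(s-1)=s$ prefixes in $D$.

We now build a model $Q$ close to both $F$ and $F'$. Outside $D$, let it equal their common value. In case (a), let $Q(u)=F'(u)$ when $u\in D$ has fewer than $k$ proper prefixes in $D$, and let $Q(u)=F(u)$ on the rest of $D$. In case (b), use the intermediate prediction $q$ at each context of $D$.

In both cases, $Q$ differs from each of $F,F'$ at no more than $k$ contexts along any text, and always by a factor less than $C$. A decoder holding $Q$ must output both $x$ and $x'$, a contradiction. ∎

**Lemma 2.** *Let $\mathcal T$ be a set of texts. Give each $x\in\mathcal T$ a set $S_x$ of contexts, none of which is a prefix of $x$. Suppose that every two distinct texts in $\mathcal T$ satisfy the conclusion of Lemma 1. Then, for any random $X\in\mathcal T$ and any $0<\gamma<1$,*
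$$sH(X)\le n\log\frac1{1-\gamma}+\mathbb E|S_X|\log\frac1\gamma .$$

*Proof.* We first move the queries toward the text. For $u\in S_x$, let $a(u)$ be the length of the longest common prefix of $u$ and $x$. Let $j(u)$ be the number of prefixes of $u$ in $S_x$, counting $u$ itself. Then $1\le j(u)\le|u|-a(u)$.

Replace each $u\in S_x$ by its prefix of length $a(u)+j(u)$, and call the resulting set $S_x^*$. It contains no prefix of $x$, and $|S_x^*|\le|S_x|$. If $S_x$ contains at least $s$ prefixes of $x'$, the shortest $s$ of them share the same $a$ and have $j=1,\dots,s$. So $S_x^*$ contains prefixes of $x'$ of $s$ *consecutive* lengths.

For each residue $v$ modulo $s$, define two sets of contexts whose lengths are congruent to $v$. Let $A_x^v$ contain those along $x$, and let $W_x^v$ contain those in $S_x^*$. These two sets are disjoint. The size $n_v=|A_x^v|$ does not depend on $x$, and $\sum_vn_v=n$. By the previous paragraph, for $x\neq x'$ and for every $v$, either $W_x^v$ meets $A_{x'}^v$ or $W_{x'}^v$ meets $A_x^v$.

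We now use the probabilistic proof of Tuza's inequality [7]. Mark each context independently with probability $1-\gamma$. Consider the event that all of $A_x^v$ is marked and none of $W_x^v$ is. For fixed $v$, these events are disjoint for distinct $x$. Therefore
$$\sum_{x\in\mathcal T}(1-\gamma)^{n_v}\gamma^{|W_x^v|}\le1 .$$
Gibbs' inequality gives
$$H(X)\le n_v\log\frac1{1-\gamma}+\mathbb E|W_X^v|\log\frac1\gamma .$$
Summing over the $s$ residues proves the lemma. ∎

*Proof of Proposition 3.* Write $\sigma$ for the seed. Apply Lemma 2 conditionally on $(Y,\Theta,\sigma)$ and average. Optimizing $\gamma$ by (1) gives $H(X\mid Y,\Theta,\sigma)\le ng(t)/s$. Since the messages are prefix-free,
$$\mathbb E|Y|\ge H(Y\mid\Theta,\sigma)\ge H(X\mid\Theta)-H(X\mid Y,\Theta,\sigma).\qquad∎$$

### B. Unbounded Outliers

**Theorem 1.** *Let $C=\infty$. For every independent source and all $n,k\ge1$, every certified code with budget $t$ satisfies*
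$$\mathbb E|Y|\ge H(X)-\frac{n\,g(t)}{2k}.$$

*Proof.* Let $r_u=\mathbb E P(u)$, and let $B_u$ be a copy of $P(u)$. Independently, draw each $P_{u,y}$ from the law of $P(u)$ conditioned on the event that a token sampled from it equals $y$. This is a dictionary. Since $r_u$ is not random, $H(X\mid\Theta)=H(X)$. Case (a) of Proposition 3 applies. ∎

For shape sources, Theorem 1 gives $R(0)=\log N$, however small $H_f$ is. If a fraction $\delta$ of the predictions may be outliers, so that $k=\delta n$, the model saves at most $g(t)/(2\delta)$ bits on the *whole file*. For fixed $\delta$, a linear saving then needs exponentially many calls.

Combining Theorem 1 with Proposition 1 gives the exact tradeoff.

**Theorem 2.** *Let $C=\infty$, and fix $c>1$, $k\ge1$ and $t\ge0$. For any sequence of shape sources with $N\to\infty$ and $H_f=o(\log N)$,*
$$R(t)=\log N-\frac{(1+t)\log(1+t)-t\log t}{2k}+o(1).$$

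*Remark.* Suppose that only $k$ contexts in the *entire model* may be outliers. Theorem 1 still holds with $k$ in place of $2k$. In Lemma 1, taking $s=k$ gives $|D|\le2k-1$, and $D$ can be split into two sets of size at most $k$.

### C. Power Laws and Outliers of Any Size

**Theorem 3.** *Fix $\alpha>1$ and $c>1$. For the power-law source, uniformly over $N\ge2$, $C\in[c,\infty]$, $k\ge1$ and $t\ge0$,*
$$R(t)=\max\Big\{0,\ \ \log N_1-\frac{\log(1+t)}{2k},\ \ \log N_2-\frac{\log(1+t)}{k}\Big\}+O_{\alpha,c}(1),$$
*where $N_1=\min(N,C^{1/\alpha})$ and $N_2=\min(N,C^{2/\alpha})$.*

*Proof of the upper bound.* For $t\ge1$, apply Proposition 2 with
$$\beta=\Big\lceil\max\Big\{0,\ \log N_1-\frac{\log t}{2k},\ \log N_2-\frac{\log t}{k}\Big\}\Big\rceil .$$
Then $M^{2k}\le t$. Replacing $\log t$ by $\log(1+t)$ changes the maximum by at most one.

For $t<1$, it suffices to reach rate $\log N_2+O(1)$ without extra calls. We protect every token against the factor $C$, as in [1]. Send $e_i$ in unary. Then send the shortest prefix of $h(x_1^{i-1},x_i)$ that

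- has length at least $\lceil\log N_2+e_i/\alpha\rceil$, and
- separates $x_i$ from all other tokens of $P$-probability above $\theta_i/C^2$.

There are at most $N_22^{e_i/\alpha}$ such tokens. So the excess over the minimum length has mean $O(1)$, and we send it first in unary. Among tokens of $Q$-probability above $\theta_i/C$, the true token is the only match.

*Proof of the lower bound.* Fix an integer $L\ge1$. Draw a rank $J$ from $f$, and then draw $I$ uniformly from $\{J,\dots,\min(N,LJ)\}$. We build a dictionary as follows.

1. Let $B_u$ be a uniformly random permutation of $f$.
2. For each rank $i$, independently draw $J_i$ from the law of $J$ given $I=i$.
3. If $y$ has rank $i$ in $B_u$, put $r_u(y)=\Pr[I=i]$. Obtain $P_{u,y}$ by moving $y$ up to rank $J_i$ and moving the tokens at ranks $J_i,\dots,i-1$ down one place.

When $y$ is drawn from $r_u$, its old and new ranks have the law of $(I,J)$ and are independent of $B_u$. Given these ranks, $P_{u,y}$ is a uniform permutation of $f$ with $y$ at rank $J$. So this is a dictionary.

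If $J\le N/2$, then $I$ is uniform on at least $\min(L,N/2)$ values. Also $\Pr[J>N/2]\log N=O_\alpha(1)$. Hence
$$\tfrac1nH(X\mid\Theta)=H(I)\ge H(I\mid J)\ge\log\min(N,L)-O_\alpha(1). \tag{3}$$

A token of rank $i$ in $B_u$ has rank between $i/L$ and $i+1$ in every entry. Any two entries $p,p'$ therefore satisfy
$$\rho(p,p')\le(2L)^\alpha,\qquad \sum_y\min\{p(y),p'(y)\}\ge1-f_1\ge\frac1{1+2^\alpha}. \tag{4}$$

If $C=\infty$, the claim follows from Theorem 1 and (1), so assume $C<\infty$. We may also assume $C>1+2^\alpha$, since otherwise the claimed rate is $O_\alpha(1)$.

First take the largest $L$ with $(2L)^\alpha<C$. Then $L\ge C^{1/\alpha}/4$, and case (a) of Proposition 3 holds. Together with (1) and (3), this gives the term involving $N_1$.

Next take the largest $L$ with $(2L)^\alpha<C^2$, so that $L\ge C^{2/\alpha}/4$. For two entries $p,p'$, form the coordinatewise vectors
$$q^-=\max(p,p')/C,\qquad q^+=C\min(p,p').$$
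By (4), $q^-<q^+$ in every coordinate, and $q^+$ has sum greater than one. The sum of $q^-$ is less than $(2-1/C)/C\le1$. Some point strictly between them is therefore a prediction $q$, and it has $\rho(p,q)<C$ and $\rho(p',q)<C$. Case (b) now gives the term involving $N_2$. ∎

## VI. Comparisons

### A. Comparison to Reported Code Lengths

Hu and Tang report 7.12 bits per token using Llama 3.1, which has $N=128{,}256$ and $\log N\approx16.97$. Consider any shape source with this vocabulary, and allow one unbounded outlier along each text. Theorem 1 and (1) give the following bounds for certified codes.

| Extra calls per token | Bits per token |
|---|---|
| $0$ | more than $16.96$ |
| $1$ | more than $15.96$ |
| $3\times10^5$ | more than $7.12$ |

These figures concern the idealized source. Real text has structure that can be exploited without any model calls, which the term $H(X)$ in Theorem 1 reflects.

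### B. Comparison to Codes That May Err

The encoder's extra calls are the price of certainty. On the power-law source, run the search code with $\beta=0$, omit the search, and send a tag of fixed length $\lceil\log(nN^{2k}/\delta)\rceil$. Fix $P$ and $x$. By Proposition 2 and a union bound, with probability at least $1-\delta$ over the seed, no rival in $\Lambda$ shares the tag. Every close decoder then succeeds. For fixed $k$, $N$ and $\delta$, this code has asymptotic rate $O_{\alpha,c}(1)$ and makes no extra calls.

The decoder must still search, as a classical sequential-decoding argument [8] shows in this setting.

**Proposition 4.** *Consider a shape source with $C=\infty$ and $k\mid n$. Suppose the decoder makes at most $T$ model calls in total, and errs with probability at most $\delta$ for each text and each close pair. Then*
$$\frac{\mathbb E|Y|}{n}\ge(1-\delta)\log N-\frac{1+\log(T+1)}{k}.$$

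*Proof.* Use the dictionaries from Theorem 1, and fix $a\in\{0,k,\dots,n-k\}$. Obtain $Q$ from $P^X$ by making the prediction uniform at all contexts of lengths $a,\dots,a+k-1$. Then $Q$ is close to $P^X$. Obtain $Q^\circ$ from $Q$ by using $B_u$ at all longer contexts.

The model $Q^\circ$ is determined by $(\Theta,X_1^a)$. It differs from $Q$ only at contexts that begin with $X_1^{a+k}$. So whenever the decoder succeeds with $Q$, its run with $Q^\circ$ either queries such a context or outputs $X$. This yields a list of at most $T+1$ values that contains $X_{a+1}^{a+k}$ with probability at least $1-\delta$. Fano's inequality gives
$$H(X_{a+1}^{a+k}\mid X_1^a,Y,\Theta,\sigma)\le1+\log(T+1)+\delta k\log N .$$
Sum over $a$, and conclude as in Proposition 3. ∎

## VII. Conclusion and Future Work

For black-box models with independent predictions, extending a zero-error guarantee to even one outlier is expensive. On the power-law source with $k$ unbounded outliers, keeping a constant rate as the vocabulary grows requires on the order of $N^{2k}$ encoder calls per token for fixed $k$, and this many suffice.

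Two questions remain. Theorem 3 leaves an additive constant undetermined, which Theorem 2 resolves only for unbounded outliers, fixed budgets and large vocabularies. The lower bounds also use independence across contexts. A real model may give similar predictions at slightly edited contexts, and it would be useful to know how much of this redundancy a certified code can exploit.
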